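# Universality and the computational limits of implicit causal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can we check whether a regression has a design-based interpretation? Chen (2024) reduces this question to linear algebra when the population Gram matrix is known. For an estimated Gram matrix he proposes a confidence set of designs, which he conjectures is hard to compute. We prove the conjecture for a binary treatment in a cross-section, with worst-case covariates of growing dimension. In the fully interacted regression, the designs that make two coefficients causal contrasts can encode any system of integer polynomial equations. Deciding whether the confidence set is nonempty is complete for the existential theory of the reals. Unless NP ⊆ BPP, no valid polynomial-time test of this exact interpretation has uniformly nontrivial power at a small fixed distance from the null, at any polynomial sample size. The same bound applies to one coefficient when the arms use different covariates, and to the hypothesis that an interacted two-way fixed effects regression, on a table with empty cells, estimates the average treatment effect. In contrast, under overlap and nondegenerate weights, one can test in polynomial time whether the main coefficient of the interacted regression is a causal contrast.

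## 1. Introduction

A regression coefficient is a *causal contrast* if it does not change when all potential outcomes of a unit are shifted by the same amount (Blandhol, Bonney, Mogstad and Torgovitsky, 2022). Whether this holds depends on the *design*, the vector of treatment probabilities. Chen (2024) shows that, given the population Gram matrix, the requirement is linear in the design. He calls its solutions implicit designs.

In practice the Gram matrix is estimated, and it depends on the design. Section 3.3 of Chen (2024) therefore proposes to collect all designs that justify the regression and whose Gram matrices are compatible with the data. An empty set rejects the causal interpretation. Chen conjectures that computing this set is difficult. This leaves three questions:

(Q1) How complicated can the set of justifying designs be?

(Q2) Can we decide efficiently whether the confidence set is empty?

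(Q3) If we cannot, does some other efficient test do the same job?

Existing results suggest simple answers. Without interactions, the justifying designs are the linear propensity scores (Angrist, 1998; Chen, 2024). With full interactions (Lin, 2013), the familiar cases are randomized experiments and saturated covariates. One might hope to list the remaining cases and test for each.

We show that there is no tractable list. For (Q1), we construct interacted regressions whose justifying designs reproduce the solution set of any system of integer polynomial equations in a cube (Theorem 2.2). This holds whether we ask the main coefficient to be the average treatment effect (ATE), or only ask it and one interaction coefficient to be causal contrasts.

For (Q2), deciding whether the confidence set is nonempty is complete for $\exists\mathbb R$, the class of problems reducible to solving polynomial systems over the reals (Theorem 3.1). This class contains NP.

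For (Q3), we prove a lower bound against every randomized polynomial-time test (Theorem 3.2). Suppose there are $M$ covariate cells, assignment is independent, overlap holds, and the regression weights are nondegenerate. We want to detect designs at a small fixed sup-norm distance from the null. With unlimited computation, $O(\log M)$ units per cell suffice. Table 1 shows what happens in polynomial time.

| Specification | Null hypothesis | Units per cell, polynomial-time test |
|---|---|---|
| Interacted | Main coefficient is a causal contrast | $O(M\log M)$ suffice |
| Interacted | Main coefficient and one interaction are causal contrasts | No polynomial suffices |
| Different covariates in each arm | Main coefficient is a causal contrast | No polynomial suffices |
| Interacted two-way fixed effects | Main coefficient is the ATE | No polynomial suffices |

TABLE 1. The lower bounds are worst-case over covariates and assume $\exists\mathbb R\not\subseteq\mathrm{BPP}$, which follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

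The closest work characterizes interacted regressions algebraically. Building on Robins, Sued, Lei-Gomez and Rotnitzky (2007) and Kline (2011), Chattopadhyay and Zubizarreta (2023) show that the regression weights are inverse probability weights exactly when the inverse probabilities are linear. We start from their condition. Chen (2026) and Zhao, Ding and Li (2025) study the requirement that *all* treatment coefficients be causal. It is linear in the design, and Zhao et al. show that with $d$ covariates it permits at most $d+1$ distinct propensity scores. The difficulty we find lies between one coefficient and all of them. We know of no earlier lower bound for these problems.

Our constructions follow the tradition of Kempe (1876), Mnëv (1988), and Kapovich and Millson (2002). We take the source problem for our reductions, and the devices of shrinking solutions and of building squares from reciprocals, from Abrahamsen, Adamaszek and Miltzow (2018). Mossé, Ibeling and Icard (2021) and Dörfler, van der Zander, Bläser and Liśkiewicz (2024) connect other causal problems to the theory of the reals. Blanc, Koch, Strassle and Tan (2025) derive computational–statistical tradeoffs in learning from NP-hardness.

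Section 2 describes the justifying designs, Section 3 studies testing, and Section 4 treats fixed effects. Section 5 discusses implications. Proofs are in Appendix A.

## 2. Potential weights and justifying designs

### 2.1. Regression specifications

There are $M$ cells, each containing $r$ units with the same covariates, and $n=Mr$. The case $r=1$ is an arbitrary finite population. Treatment is binary. A design is a vector $\pi\in[0,1]^M$, and its *odds* are $o=\pi/(1-\pi)$. Operations on vectors are entrywise. We write $\langle f,g\rangle=M^{-1}\sum_i f_ig_i$, with norm $\|\cdot\|$.

The *interacted specification* is

$$Y_i=\gamma_0+\tau W_i+\gamma'(x_i-\bar x)+\delta'W_i(x_i-\bar x)+\epsilon_i. \tag{2.1}$$

It amounts to a separate regression in each arm on the span $L\subseteq\mathbb R^M$ of the constant and the covariates. More generally, an *arm-specific specification* uses spaces $L_1$ and $L_0$, both containing the constant. Its regressors are $W$ times a basis of $L_1$ and $1-W$ times a basis of $L_0$.

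Let $\mu_w\in L_w$ be the population fit in arm $w$, and put $\tau(g)=\langle g,\mu_1-\mu_0\rangle$. The main coefficient is $\tau=\tau(1)$. In (2.1), if the first covariate $x_1$ is orthogonal to the constant and the other covariates, then $\delta_1=\tau(x_1)/\|x_1\|^2$.

Like Chen, we consider only designs whose population Gram matrix $G(\pi)$ is invertible. There are then unique $a\in L_1$ and $b\in L_0$ with

$$\pi a-g\perp L_1,\qquad (1-\pi)b-g\perp L_0. \tag{2.2}$$

If $y(w)$ denotes the cell means of the potential outcomes, the normal equations give

$$\tau(g)=\langle \pi a,y(1)\rangle-\langle(1-\pi)b,y(0)\rangle. \tag{2.3}$$

Thus $a$ and $-b$ are Chen's *potential weights*. The next lemma restates known criteria in this notation.

**Lemma 2.1.**

*(i) $\tau(g)$ is a causal contrast if and only if there are $a\in L_1$, $b\in L_0$ and $\omega$ with $\pi a=(1-\pi)b=\omega$ and $\omega-g\perp L_1+L_0$.*

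*(ii) $\tau$ is the ATE for all potential outcomes if and only if $0<\pi<1$, $o\in L_0$ and $1/o\in L_1$.*

We study four hypotheses about the true design $\pi^*$.

- $H_1$: in (2.1), $\tau$ is a causal contrast.
- $H_2$: in (2.1), both $\tau$ and $\delta_1$ are causal contrasts.
- $H_{\rm arm}$: in an arm-specific specification, $\tau$ is a causal contrast.
- $H_{\rm FE}$: in (2.1), with the dummies of two categorical variables as covariates, $\tau$ is the ATE.

In each case, $\mathcal V$ denotes the set of designs that satisfy the hypothesis. It contains every constant design in $(0,1)$.

### 2.2. Universality

**Example 2.1.** Take five cells indexed by $s\in S=\{\frac14,\frac12,1,2,4\}$, with covariates $s$ and $1/s$. If two combinations of $1,s,1/s$ have product one at five points, their product is identically one, so each is a monomial. Hence $\tau$ is the ATE exactly when the odds are $t$, $ts$ or $t/s$ for some $t>0$. ■

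Linking copies of this example produces arbitrary polynomial restrictions on the design.

**Theorem 2.2 (Universality).** *Let $X$ be the set of common zeros in $(-1,1)^p$ of finitely many integer polynomials. There is a population with $r=1$ and integer covariates such that, for specification (2.1) and every design, the following are equivalent:*

*(i) $\tau$ and $\delta_1$ are causal contrasts;*

*(ii) $\tau$ is the ATE;*

*(iii) the design is constant, or its odds are $(t\varphi(v))^{\pm1}$ for some $t>0$ and $v\in X$.*

*Here $\varphi$ is a polynomial map, positive on $X$, whose coordinates include $1,\,2,\,1+v_1,\dots,1+v_p$. In particular, the set of nonconstant justifying designs is homeomorphic to $X\times(0,\infty)\times\{\pm1\}$.*

The theorem assumes neither overlap nor positive weights. Both follow from (i) in these populations.

## 3. Testing a causal interpretation

### 3.1. The confidence set

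Given a confidence set $\hat{\mathcal G}$ for the Gram matrix, Chen's confidence set is

$$\hat\Pi=\{\pi\in\mathcal V: G(\pi)\in\hat{\mathcal G}\}.$$

Allowing $\pi$ to vary within cells would not affect emptiness, because averaging within cells preserves both the Gram matrix and the causal contrast property.

**Theorem 3.1.** *Fix $\varepsilon\in(0,\frac12)$. The input consists of rational covariates, realized treatments, and an entrywise box $\hat{\mathcal G}$ centered at the sample Gram matrix, with rational half-widths between $n^{-1+\varepsilon}$ and $n^{-\varepsilon}$. For each of $H_2$ and $H_{\rm arm}$, deciding whether $\hat\Pi\neq\emptyset$ is $\exists\mathbb R$-complete.*

The reduction works for any half-widths in this range, which includes the usual $\sqrt{\log n/n}$. The case $H_{\rm arm}$ has one period, one binary treatment and one coefficient. Thus hardness arises even when the equations for the implicit design are exactly determined.

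### 3.2. Arbitrary tests

Suppose now that treatments are assigned independently. A test observes the covariates and the treatments. Write $\operatorname{dist}(\pi,\mathcal V)=\inf_{\pi'\in\mathcal V}\|\pi-\pi'\|_\infty$.

**Definition 3.1.** A design is *$\eta$-regular* if, in every cell, $\eta\le\pi_i\le1-\eta$ and the potential weights of $\tau$ satisfy $a_i^2+b_i^2\ge4\eta^2$. An *$(\eta,\alpha,\beta)$-test* rejects

- with probability at most $\alpha$ under every $\eta$-regular $\pi^*\in\mathcal V$, and
- with probability at least $\beta$ under every $\eta$-regular $\pi^*$ with $\operatorname{dist}(\pi^*,\mathcal V)\ge\eta$.

The condition on the weights is the one in Proposition 3.5(ii) of Chen (2024).

**Theorem 3.2.** *There is an absolute constant $\eta_0\in(0,\frac14]$ with the following property. Fix a rational $\eta\in(0,\eta_0]$ and $0<\alpha<\beta<1$. Then, for some $C=C(\eta,\alpha,\beta)$:*

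*(i) Each of the four hypotheses has an $(\eta,\alpha,\beta)$-test whenever $r\ge C\log(2M)$.*

*(ii) $H_1$ has a polynomial-time $(\eta,\alpha,\beta)$-test whenever $r\ge CM\log(2M)$.*

*(iii) Fix an integer $\kappa\ge1$ and one of $H_2$, $H_{\rm arm}$, $H_{\rm FE}$. Suppose a randomized polynomial-time algorithm is an $(\eta,\alpha,\beta)$-test for all populations with $M$ large and $r=M^\kappa$. Then $\exists\mathbb R\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Part (iii) rules out even a test with size 5% and guaranteed power 6%.

### 3.3. Exact and approximate interpretation

For the main coefficient, define the *imbalance* $F(\pi)=\pi a-(1-\pi)b$. By (2.3), $\|F(\pi)\|$ is the largest change in $\tau$ caused by a level shift of unit norm. It is easy to compute. Hypothesis $H_1$ is tractable because a small imbalance implies a nearby justifying design.

**Proposition 3.3.** *Consider (2.1), and let $\eta\le\frac14$. If $\pi$ is $\eta$-regular and $\|F(\pi)\|<\eta^4/(36\sqrt M)$, then $\tau$ is a causal contrast under some design $\pi'$ with $\|\pi'-\pi\|\le10\|F(\pi)\|/\eta^3$.*

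For two coefficients, or for the ATE, this implication fails by a doubly exponential margin.

**Proposition 3.4.** *There is an absolute constant $C$ such that, for every $N\ge2$, some population with $20N+9$ integer covariates bounded by $C$ has the following properties under (2.1).*

*(i) Only constant designs satisfy $H_2$ or make $\tau$ the ATE.*

*(ii) There is a design with values in $[\frac19,\frac67]$, at sup-norm distance at least $\frac16$ from every constant, under which $\delta_1$ is a causal contrast and, for all potential outcomes,*

$$|\tau-\mathrm{ATE}|\le C\,2^{-2^{N-1}}\|y(0)\|.$$

## 4. An application to two-way fixed effects

The covariates in Theorem 2.2 are built for the purpose. For the ATE, the same phenomenon arises with two sets of dummies.

Call the two categorical variables the row and the column. The occupied cells are the edges of a bipartite graph, and $L$ consists of the sums of a row effect and a column effect. Put $h(s)=(s,1/s)$. By Lemma 2.1(ii), $\tau$ is the ATE exactly when the rows and columns can be placed at points $z\in\mathbb R^2$ so that

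$$z_{\mathrm{row}(e)}-z_{\mathrm{col}(e)}=h(o_e)\quad\text{for every occupied cell }e. \tag{4.1}$$

The curve $h$ is one branch of the unit hyperbola. A justifying design is therefore a configuration of a linkage in the Minkowski plane, with one unit bar for each cell.

**Example 4.1.** In a $2\times2$ table, (4.1) says that the pairs $\{o_{11},o_{22}\}$ and $\{o_{12},o_{21}\}$ have the same sum and the same product. So the two rows or the two columns are placed at the same point. In any complete table, it follows that the design depends on only one of the two variables.

Empty cells allow more. In a $3\times3$ table with empty diagonal, choose $c_1,c_2,c_3>0$ and let $o_{ij}=c_k$, where $k$ is the third index. Both $o$ and $1/o$ are additive, so $\tau$ is the ATE. ■

**Theorem 4.1.** *Let $X$ be as in Theorem 2.2. There are a two-way table with empty cells, occupied cells labeled $0,\dots,p$, and an open set $\mathcal O$ of designs such that*

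$$X=\{(o_1/o_0-1,\dots,o_p/o_0-1):\ \pi\in\mathcal O\text{ and }\tau\text{ is the ATE under }\pi\}.$$

Kourganoff (2016) proves universality for general linkages in the Minkowski plane. Ours are more restricted. All bars have the same length and orientation, and there are no triangles. By Example 4.1, there are no nondegenerate parallelograms either. The main step is to show that a rigid table exists nonetheless (Lemma A.4). Maehara (1991) constructs a rigid triangle-free framework of unit bars in the Euclidean plane.

## 5. Discussion and conclusion

**What the diagnostic can deliver.** Given the Gram matrix, implicit designs remain easy to compute. Once it is estimated, no efficient and generally applicable procedure can turn them into a uniformly powerful test of exact interpretation, unless $\exists\mathbb R\subseteq\mathrm{BPP}$. Guarantees must use the structure of the specification, as Proposition 3.3 does.

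**Reporting imbalance.** Under overlap and independent assignment, the plug-in estimate of $\|F(\pi^*)\|$ has error $O_P(\sqrt{\log(2M)/r})$, by (A.2) below. Proposition 3.4 shows that a regression can be almost exactly causal while every design that makes it exactly causal is far away. These facts support the turn toward approximate interpretation in Chen (2026).

**Scope.** Our lower bounds concern exact hypotheses, worst-case covariates and growing dimension. They do not say that typical datasets are hard. The constant $\eta_0$ is not explicit for $H_{\rm FE}$. We leave open the complexity of the exact confidence set for $H_1$, and whether $H_2$ is hard when all covariates are fixed effects.

## Appendix A. Proofs

Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences.

**Proof of Lemma 2.1.** By (2.3), $\tau(g)$ is a causal contrast exactly when the unique solutions of (2.2) satisfy $\pi a=(1-\pi)b$. This is (i). Similarly, $\tau$ is the ATE exactly when $\pi a=(1-\pi)b=1$, that is, $a=1+1/o$ and $b=1+o$. These vectors solve (2.2) whenever they lie in $L_1$ and $L_0$. This gives (ii). □

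### A.1. Universality

A *squaring system* has variables $v_1,\dots,v_N\in(-1,1)$. Each equation is either $c_0+\sum_jc_jv_j=0$, with integer coefficients, or $v_k=v_j^2$.

Any integer polynomial system in the cube can be put in this form. To represent a product $vv'$, introduce five variables, equal to

$$\tfrac{v+v'}2,\quad \tfrac{v-v'}2,\quad \left(\tfrac{v+v'}2\right)^2,\quad \left(\tfrac{v-v'}2\right)^2,\quad \left(\tfrac{v+v'}2\right)^2-\left(\tfrac{v-v'}2\right)^2. \tag{A.1}$$

Each is defined from earlier variables by a squaring or a homogeneous linear equation. Each has absolute value at most $\max(|v|,|v'|)$. Once every monomial has been built by successive products, the original equations are linear.

Given a squaring system, index coordinates by $j\in\{-N,\dots,N\}$, and put $v_0=0$ and $v_{-j}=-v_j$. Define two subspaces of $\mathbb R^{2N+1}$.

- $E$ consists of the $A$ with $A_j+A_{-j}=2A_0$ for all $j\ge1$, and $c_0A_0+\sum_{j\ge1}c_j(A_j-A_0)=0$ for each linear equation.
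- $E'$ consists of the $B$ with $B_j+B_{-j}=2B_{-k}$ for each equation $v_k=v_j^2$.

**Lemma A.1.** *A positive vector $A$ satisfies $A\in E$ and $1/A\in E'$ if and only if $A_j=t(1+v_j)$ for some $t>0$ and some solution $v$.*

*Proof.* Positivity and the equations $A_j+A_{-j}=2A_0$ say that $A_j=t(1+v_j)$ with $t>0$ and $v\in(-1,1)^N$. The other equations of $E$ are then the linear equations of the system. Since

$$\frac1{1+v_j}+\frac1{1-v_j}=\frac2{1-v_j^2},$$

the equations of $E'$ say that $v_k=v_j^2$. □

For a matrix $U$, let $Z(U)=\{o>0: Uo=0,\ U(1/o)=0\}$.

**Lemma A.2.** *From a squaring system one can compute in polynomial time an integer matrix $U$ with $U\mathbf 1=0$, with columns indexed by $(j,s)\in\{-N,\dots,N\}\times S$, such that $Z(U)$ consists of the positive constants and the vectors*

$$o(j,s)=\big(ts(1+v_j)\big)^{\pm1},\qquad t>0,\ v\text{ a solution}.$$

*The sign is common to all coordinates. If the coefficient vectors of the linear equations have bounded $\ell_1$ norm, so do the rows of $U$.*

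*Proof.* Let $K$ be the space of functions $c+A_js+B_j/s$ with $c\in\mathbb R$, $A\in E$ and $B\in E'$. Every function on $S$ is uniquely a combination of $s^{-2},\dots,s^2$. In these coordinates, $K$ is defined by the following conditions: the coefficients of $s^{\pm2}$ vanish, the constant coefficients all equal the one at $j=0$, and the coefficients of $s$ and $1/s$ lie in $E$ and $E'$. Clearing a fixed denominator gives $U$ with kernel $K$ and the stated bound.

The listed vectors belong to $Z(U)$ by Lemma A.1. Conversely, let $o\in Z(U)$. By Example 2.1, each $o(j,\cdot)$ is a monomial. If the common constant coefficient is nonzero, $o$ is constant.

Otherwise each $o(j,\cdot)$ is a positive multiple of $s$ or of $1/s$. Replacing $o$ by $1/o$ if necessary, assume that $o(0,\cdot)$ is a multiple of $s$. The coefficients of $s$ in $1/o$ form a nonnegative vector $A'\in E$ with $A'_0=0$. The equations $A'_j+A'_{-j}=0$ force $A'=0$. Hence $o(j,s)=A_js$ with $A\in E$ and $1/A\in E'$, and Lemma A.1 applies. □

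We next realize $Z(U)$ by a population. Let $U$ be an $R\times m$ integer matrix with $U\mathbf 1=0$. Let $\Xi$ be the set of vectors $\xi=(\xi_0,\xi_+)\in\{-1,0,1\}^{1+R}$ with at most two nonzero entries. On $\Xi$, the coordinates have mean zero and are orthogonal. A polynomial of degree at most two that vanishes on $\Xi$ is zero.

The cells are the pairs $(\ell,\xi)\in[m]\times\Xi$. We call $\ell$ the *stratum*. The $2m-1$ covariates are

$$x_1=\xi_0,\qquad \xi_0\,(1\{\ell=j\}-1\{\ell=m\}),\qquad 1\{\ell=j\}+(U'\xi_+)_j\qquad(j<m).$$

The first is orthogonal to the constant and to the others. Since $U\mathbf 1=0$, the covariates and the constant form a basis of

$$L=\{c_\ell+d_\ell\xi_0+(Uc)'\xi_+:\ c,d\in\mathbb R^m\}.$$

The key feature is that the slope in $\xi_+$ is the same in every stratum.

**Lemma A.3.** *In this population the following are equivalent: (i) $\tau$ and $\delta_1$ are causal contrasts; (ii) $\tau$ is the ATE; (iii) the odds depend only on the stratum and belong to $Z(U)$. Moreover, $\delta_1$ is a causal contrast under every design with values in $(0,1)$ that depends only on the stratum.*

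*Proof.* For the last claim, apply Lemma 2.1(i) with $g=\omega=\xi_0$, $a=\xi_0/\pi$ and $b=\xi_0/(1-\pi)$. Together with Lemma 2.1(ii), this shows that (iii) implies (i).

Under (ii), $o$ and $1/o$ are affine in $\xi$ on each stratum. Their product is one on $\Xi$, hence identically, so both are constant on strata. Their slopes $Uo$ and $U(1/o)$ vanish, which is (iii).

It remains to show that (i) implies (ii). Let $(a,b,\omega)$ and $(\bar a,\bar b,\bar\omega)$ be given by Lemma 2.1(i) for $g=1$ and $g=\xi_0$. Fix a stratum $\ell$. The matrix

$$\begin{pmatrix}a&b\\ \bar a&\bar b\end{pmatrix}$$

is affine in $\xi$. It is singular on $\Xi$, since it annihilates $(\pi,\pi-1)'$. Its determinant therefore vanishes identically, and by homogenization its values span a linear space of singular matrices.

Such a space has a common left null vector or a common right null vector. Indeed, if it is nonzero, change bases so that it contains $\operatorname{diag}(1,0)$. Then the $(2,2)$ entry vanishes on the whole space. So does the product of the off-diagonal entries, and hence one of them.

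Suppose $(k_1,k_2)$ is a common left null vector. Then $k_1\omega+k_2\bar\omega=0$ on the stratum. Pair this with $f=\xi_0$ times the stratum indicator, which lies in $L$. We have $\langle\omega,f\rangle=0$ and $\langle\bar\omega,f\rangle=\|f\|^2>0$. Thus $k_2=0$, and $a=b=0$ on the stratum.

Suppose instead that there is a common right null vector. Then $(a,b)$ stays on one line through the origin. Wherever $(a,b)\ne0$, the equation $\pi(a+b)=b$ determines the same value of $\pi$.

In both cases there is a number $p_\ell$ such that

$$p_\ell a=(1-p_\ell)b=\omega\quad\text{throughout stratum }\ell.$$

If all the $p_\ell$ are equal, then $\omega\in L$, and $\omega-1\perp L$ gives $\omega=1$.

Otherwise, the slopes $\sigma_a,\sigma_b$ of $a,b$ in $\xi_+$ satisfy $p\sigma_a=(1-p)\sigma_b$ for two values of $p$, so both vanish. Thus $\omega=c_\ell+d_\ell\xi_0$. Pairing $\omega-1$ with $\xi_01\{\ell=j\}$ gives $d_j=0$. Pairing it with $1\{\ell=j\}+(U'\xi_+)_j$ gives $c_j=1$. Again $\omega=1$, so $\tau$ is the ATE. □

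**Proof of Theorem 2.2.** Convert the equations of $X$ to a squaring system by (A.1). The new variables are polynomials in $v_1,\dots,v_p$ and remain in $(-1,1)$, so solutions correspond one-to-one to points of $X$. Apply Lemmas A.2 and A.3, and let $\varphi(v)$ equal $s(1+v_j)$ on stratum $(j,s)$. The odds on strata $(0,1)$ and $(0,2)$ determine $t$ and the sign continuously. The odds on the strata $(j,1)$ then determine $v$ continuously. □

**Proof of Proposition 3.4.** Use the system $2v_1=1$, $v_{j+1}=v_j^2$ for $j<N$, and $v_N=0$. It has no solution, so Lemmas A.2 and A.3 give (i). There are $m=5(2N+1)$ strata and $2m-1=20N+9$ bounded covariates.

Now set $v_j=2^{-2^{j-1}}$ for $j\ge1$, and take odds $o(j,s)=s(1+v_j)\in[\frac18,6]$. The design is at least $\frac23$ when $s=4$ and at most $\frac3{11}$ when $s=\frac14$. This gives the distance bound. By Lemma A.3, $\delta_1$ is a causal contrast.

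We have $U(1/o)=0$, so $\pi a=1$. The vector $Uo$ has one nonzero entry, of size at most $Cv_N$. Hence $1+o_\ell+(Uo)'\xi_+\in L$ is uniformly within $Cv_N$ of $1/(1-\pi)$. By (2.2), $b$ is the $(1-\pi)$-weighted projection of $1/(1-\pi)$ on $L$. Therefore $\|(1-\pi)b-1\|\le Cv_N$, and (2.3) finishes the proof. □

### A.2. Two-way tables

Let $\theta=(3+\sqrt5)/2$, so that $h(\theta^2s)+h(s)=3h(\theta s)$. Any two consecutive vectors $h(\theta^k),h(\theta^{k+1})$ therefore generate the same lattice $\Lambda\subset\mathbb R^2$.

Let $\Sigma=\{1,\theta,\dots,\theta^7\}$. Form an infinite bipartite graph with one row and one column at each point of $\Lambda$. For each $s\in\Sigma$, join the column at $z$ to the row at $z+h(s)$ by an edge $e$ with label $s_e=s$.

**Lemma A.4 (A rigid table).** *This graph has a finite connected induced subgraph $\Gamma$, containing the rows and columns at $0$, $h(1)$ and $2h(1)$, with the following property for some $\varepsilon_0\in(0,1)$. Suppose odds $o$ on $\Gamma$ satisfy (4.1) for some placement, and $|\log o_e-\log(ts_e)|<\varepsilon_0$ for some $t>0$ and all $e$. Then $o_e=t's_e$ for some $t'>0$ and all $e$.*

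*Proof.* Write $[z,z']=z_1z_2'+z_2z_1'$ and $J=\operatorname{diag}(1,-1)$. A *flex* assigns a vector $u\in\mathbb C^2$ to each vertex so that $[u_{\mathrm{row}(e)}-u_{\mathrm{col}(e)},h(s_e)]=0$ on every edge. The *trivial* flexes assign $w+kJz$ to both vertices at $z$, with $w\in\mathbb C^2$ and $k\in\mathbb C$. They form a three-dimensional space $\mathcal T$.

*Step 1: finitely many vertices determine a flex.* No three of the points $h(s)$ are collinear. So, for each unit vector $\mathbf n$, the second largest of the eight numbers $\mathbf n\cdot h(s)$ exceeds the second smallest. By compactness, the gap is at least some $c>0$.

Take $\mathbf n=z/|z|$. If $s$ gives one of the two smallest values and $s'$ one of the two largest, then

$$|z+h(s)-h(s')|^2\le|z|^2-2c|z|+C.$$

Thus every column far from the origin has two neighboring rows, each adjacent to two columns of smaller norm.

List the columns by increasing norm, and list each row as soon as two of its neighbors have been listed. All but finitely many vertices, the *seeds*, have two earlier neighbors. Any two of the $h(s)$ are linearly independent. Hence a flex of the whole graph, or of an initial segment containing the seeds, is determined by its values on the seeds. In particular, the space $\mathcal F$ of flexes of the infinite graph is finite-dimensional.

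*Step 2: translations act unipotently.* Translations by $\Lambda$ act on $\mathcal F$ as commuting invertible operators. A joint eigenvector has values $\chi(z)w$ on columns and $\chi(z)w'$ on rows, where $\chi:\Lambda\to\mathbb C\setminus\{0\}$ is a homomorphism and $(w,w')\neq0$.

Put $P(s)=w_1+w_2s^2$, $Q(s)=w_1'+w_2's^2$ and $\psi(s)=\chi(h(s))$. The edge equations say that $\psi Q=P$ on $\Sigma$, so neither polynomial is zero. The recurrence for $h$ gives $\psi(\theta^2s)\psi(s)=\psi(\theta s)^3$. Therefore

$$P(\theta^2s)P(s)Q(\theta s)^3=P(\theta s)^3Q(\theta^2s)Q(s)$$

for $s=1,\dots,\theta^5$. Both sides have degree at most five in $s^2$, so this is an identity.

The rational function $f=P/Q$ thus satisfies $f(\theta^2s)f(s)=f(\theta s)^3$. A nonzero root or pole of largest modulus would contradict this equation. So $f$ is a monomial, and the equation forces $f=1$. Since $Q$ has at most one positive root, $\psi=1$ at all but at most one point of $\Sigma$. Two consecutive vectors $h(\theta^k)$ generate $\Lambda$, so $\chi=1$.

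Every eigenspace of a translation contains a joint eigenvector. Hence every translation is unipotent.

*Step 3: $\mathcal F=\mathcal T$.* Otherwise the translations have a common nonzero fixed vector in $\mathcal F/\mathcal T$. That is, some nontrivial flex satisfies

$$u(z+\lambda)-u(z)=w(\lambda)+k(\lambda)Jz$$

on both rows and columns, for every $\lambda\in\Lambda$. Symmetry of second differences gives $k(\lambda)J\lambda'=k(\lambda')J\lambda$. Taking $\lambda'$ independent of $\lambda$ shows that $k=0$.

Then $w(\cdot)$ is additive. So $u=Dz+w$ on columns and $u=Dz+w'$ on rows, for a matrix $D$ and vectors $w,w'$. The edge equations become

$$D_{21}s^2+(w'-w)_2\,s+(D_{11}+D_{22})+(w'-w)_1\,s^{-1}+D_{12}s^{-2}=0$$

at eight points. Thus $w=w'$ and $D$ is a multiple of $J$. The flex is trivial, a contradiction.

*Step 4: a finite subgraph.* The seed values of the flexes of successive initial segments form a decreasing sequence of finite-dimensional spaces, which stabilizes. By Step 1, each element of the limit extends consistently to all segments, so it comes from $\mathcal F=\mathcal T$. Every long enough segment therefore has only trivial flexes, and in particular is connected. Let $\Gamma$ be such a segment containing the six required vertices.

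We finish with the standard argument of Asimow and Roth (1978). Consider the equations $[z_{\rm row}-z_{\rm col},z_{\rm row}-z_{\rm col}]=2$ for placements of $\Gamma$. At the lattice placement, their Jacobian has a three-dimensional kernel. By the implicit function theorem, nearby solutions lie in a three-dimensional manifold. Translations and the maps $\operatorname{diag}(t,1/t)$ already give a three-dimensional family of solutions, so they give all nearby solutions. These maps multiply all odds by a common factor.

Finally, $o/t$ satisfies (4.1) whenever $o$ does. Since $\Gamma$ is connected, the odds determine the placement continuously up to translation. The lemma follows. □

Call a copy of $\Gamma$ a *block*. It has *scale* $t$ if its odds are $ts_e$. Its *base* is the position of its column $0$. Its *marked edge* joins column $0$ to row $h(1)$ and has odds $t$.

To *couple* one block to another, join column $ih(1)$ of the first to row $ih(1)$ of the second, for $i=0,1,2$. This adapts the braced parallelogram of linkage theory (Kapovich and Millson, 2002). If the scales are $t,t'$ and the bases are $z,z'$, the three new edge vectors are

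$$z'-z+i\,(h(t')-h(t)),\qquad i=0,1,2.$$

A line meets the hyperbola in at most two points. So these edges satisfy (4.1) exactly when $t=t'$ and all three have the same odds $o$, with $z'-z=h(o)$.

**Lemma A.5.** *Let $U$ be an integer matrix with $m$ columns and $U\mathbf 1=0$. There is a two-way table with $m$ distinguished cells, and a map $\Omega$ from positive vectors $o\in\mathbb R^m$ to odds on the table, such that:*

*(i) Every entry of $\Omega(o)$ has the form $so_j$ with fixed $s\in\Sigma$ and $j\in[m]$. On the distinguished cells, $\Omega(o)$ equals $o$.*

*(ii) If $o\in Z(U)$, then $\tau$ is the ATE under $\Omega(o)$.*

*(iii) Suppose $\tau$ is the ATE under odds whose logarithms differ by less than $\varepsilon_0$ from those of some $\Omega(\tilde o)$. Then the odds on the distinguished cells belong to $Z(U)$.*

*If the rows of $U$ have bounded $\ell_1$ norm, the construction takes polynomial time.*

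*Proof.* For each $j\in[m]$, create a *master* block. Its marked edge is the $j$th distinguished cell.

Each row of $U$ sums to zero. Its linear form can therefore be written $f_{j_1}-f_{j_2}+\dots-f_{j_{2q}}$, with $q\ge2$ after adding canceling terms. For each row, create a cycle of length $2q$ that starts at a column, and give its edges the indices $j_1,\dots,j_{2q}$. Glue a new block to each cycle edge along the block's marked edge.

Consider a cycle edge with index $j$ whose column is reached after $2i$ steps, where $1\le i\le q$. Form a chain of blocks $\mathcal B_0,\dots,\mathcal B_{2i}$. Here $\mathcal B_0$ is master $j$, $\mathcal B_{2i}$ is the glued block, and the others are new. For odd $l$, couple $\mathcal B_{l-1}$ to $\mathcal B_l$. For even $l$, couple $\mathcal B_l$ to $\mathcal B_{l-1}$.

Define $\Omega(o)$ by giving master $j$ and all blocks in its chains the scale $o_j$, and giving the $l$th coupling in a chain the odds $o_{j_l}$. This proves (i).

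For (ii), place the base of every master and the start of every cycle at the origin. Each cycle closes because $o\in Z(U)$. Along a chain, the bases follow the partial sums of $h(o_{j_1})-h(o_{j_2})+\cdots$. So the last base falls on the required column of the cycle, and (4.1) holds.

For (iii), Lemma A.4 gives every block a scale, and the couplings equate the scales along each chain. Each cycle edge with index $j$ thus has the odds $o_j$ of the $j$th distinguished cell. Summing (4.1) with alternating signs around the cycles gives $Uo=U(1/o)=0$. □

**Proof of Theorem 4.1.** Take $U$ from the proof of Theorem 2.2 and apply Lemma A.5. Let $\mathcal O$ consist of the designs whose log odds differ by less than $\varepsilon_0$ from those of $\Omega(\tilde o)$, for some $\tilde o(j,s)=s(1+v_j)$ with $v\in(-1,1)^N$. Label the distinguished cell $(j,1)$ by $j$.

Every point of $X$ is attained, by Lemma A.5(ii). Conversely, if $\tau$ is the ATE under $\pi\in\mathcal O$, the distinguished odds lie in $Z(U)$. They satisfy $o(0,4)/o(0,\frac14)\ge16e^{-2}>1$. By Lemma A.2 they equal $ts(1+v_j)$ for a solution $v$, so the displayed ratios lie in $X$. □

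### A.3. Lower bounds

We use Theorem 7 of Abrahamsen, Adamaszek and Miltzow (2018): it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\zeta=1$, $\zeta+\zeta'=\zeta''$ and $\zeta\zeta'=1$ has a solution with all variables in $[\frac12,2]$. Call such a system an *instance*. Let $\nu$ be its number of variables and equations, which we may assume is large.

**Lemma A.6.** *From an instance one can compute in polynomial time a squaring system with $N\ge\nu$ variables, whose linear equations have coefficient vectors of bounded $\ell_1$ norm, and a rational $\tilde v\in[-\frac12,\frac12]^N$. If the instance is solvable, the system has a solution within $2^{-\nu}$ of $\tilde v$ in sup norm. Otherwise it has no solution.*

*Proof.* Replace each restriction $\zeta\in[\frac12,2]$ by $2\bar\zeta^2+2\zeta^2-5\zeta+2=0$, with a new variable $\bar\zeta$. All real solutions now have coordinates in $[-2,2]$.

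Introduce variables with $2e_0=1$ and $e_{i+1}=e_i^2$, stopping at the first value $e\le2^{-\nu-1}$. This number has $O(\nu)$ bits. Substitute $\zeta=v_\zeta/e$ for every earlier variable, clear denominators, and apply (A.1). Add unused variables if needed.

A solution of the resulting system yields a solution of the instance. A solution of the instance yields one of the system in which every variable other than the $e_i$ has absolute value at most $2e$. Let $\tilde v$ give the $e_i$ their values and set all other variables to zero. □

**Lemma A.7.** *There is an absolute constant $\eta_0\in(0,\frac14]$ with the following property. For each of $H_2$, $H_{\rm arm}$ and $H_{\rm FE}$, one can compute from an instance, in polynomial time, a population with $M\ge\nu$ cells and regressors bounded by $C$, and a rational design $\tilde\pi\in[2\eta_0,1-2\eta_0]^M$, such that:*

*(i) $\tau$ is the ATE under every $\pi\in\mathcal V$.*

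*(ii) If the instance is solvable, then $\|\pi-\tilde\pi\|_\infty\le C2^{-\nu}$ for some $\pi\in\mathcal V$.*

*(iii) If it is not, then $\operatorname{dist}(\tilde\pi,\mathcal V)\ge\eta_0$. For $H_2$ and $H_{\rm arm}$, also $|G(\pi)-G(\tilde\pi)|_\infty\ge\eta_0/M$ for all $\pi\in\mathcal V$, in the entrywise maximum norm.*

*Proof.* Start from Lemma A.6. Let $U$ be the corresponding matrix from Lemma A.2, and put $\tilde o(j,s)=s(1+\tilde v_j)\in[\frac18,6]$.

*The case $H_2$.* Use the population of Lemma A.3, with $(0,1)$ as the last stratum and with odds $\tilde o$. Claims (i) and (ii) follow from Lemmas A.2 and A.3.

If the instance is unsolvable, $\mathcal V$ contains only constants. The design $\tilde\pi$ equals $\frac45$ on stratum $(0,4)$ and $\frac15$ on stratum $(0,\frac14)$. So its distance from $\mathcal V$ is at least $\frac3{10}$.

Consider the Gram entry for $W$ and the demeaned covariate $1\{\ell=j\}+(U'\xi_+)_j$. Under a design that depends only on the stratum, it equals $(\pi_j-\bar\pi)/m$, where $\bar\pi$ is the mean of the design. It is zero under constants. Under $\tilde\pi$, it has absolute value at least $3/(10m)$ for one of the two strata above.

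*The case $H_{\rm FE}$.* Use the table of Lemma A.5. Let $\tilde\pi$ be a rational design within $2^{-\nu}$ of the one with odds $\Omega(\tilde o)$. These odds lie in $[\frac18,6\theta^7]$. Claim (i) is the hypothesis itself, and (ii) follows from Lemma A.5(i)–(ii).

If $\eta_0$ is small enough, any $\pi\in\mathcal V$ within $\eta_0$ of $\tilde\pi$ meets the condition of Lemma A.5(iii). Its distinguished odds then lie in $Z(U)$ and satisfy $o(0,4)/o(0,\frac14)>1$. They are nonconstant, so the instance is solvable. This proves (iii).

*The case $H_{\rm arm}$.* Write the equations from Lemma A.6 as $q_k(v)=0$. With three new variables, consider instead the system

$$2u_1^2-u_1=0,\qquad u_2-u_1=0,\qquad (1-2u_1)u_3+u_1\Big(u_3^2+\sum_kq_k(v)^2\Big)=0.$$

Its solutions have either $u=0$, or $u=(\frac12,\frac12,0)$ and all $q_k(v)=0$. The three polynomials vanish at the origin and have linearly independent gradients there.

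Convert this system by (A.1), and let $E,E'$ be the spaces of the resulting squaring system. Take their coordinates as cells, with $L_0=E$ and $L_1=E'$. All linear equations are homogeneous, so both spaces contain the constants.

We claim that $E+E'=\mathbb R^M$. Each auxiliary equation defines a new variable, so the Jacobian of the squaring system at the origin has full row rank. The equations $A_j+A_{-j}=2A_0$ are independent, with solutions $A_0=t$ and $A_{\pm j}=t\pm w_j$. On these solutions, the other linear forms defining $E$ become $\sum_jc_jw_j$, and those defining $E'$ become $2w_k$. Up to scale, these are the rows of the Jacobian. Hence all the defining forms are linearly independent, and $E^\perp\cap E'^\perp=0$. This proves the claim.

Lemma 2.1(i) now forces $\omega=1$ on $\mathcal V$, which is (i). By Lemmas 2.1(ii) and A.1, the odds in $\mathcal V$ are exactly the vectors $t(1+v_j)$, with $v$ ranging over solutions of the enlarged system.

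Define $\tilde\pi$ by the same formula, with $t=1$, $u=(\frac12,\frac12,0)$, the old variables at $\tilde v$, and the auxiliary variables computed from these. Its odds lie in $[\frac12,\frac32]$. Each auxiliary variable is a polynomial of bounded degree and coefficients in at most five variables. This gives (ii).

Cell $0$ and the cell of $u_2$ occur in no equation of $E'$. Include their indicators in the basis of $L_1$, and scale all basis vectors into $[-1,1]$. If the instance is unsolvable, these two cells have equal probabilities throughout $\mathcal V$. Under $\tilde\pi$ their probabilities are $\frac12$ and $\frac35$. These probabilities, divided by $M$, are entries of the Gram matrix. So (iii) holds for $\eta_0\le\frac1{20}$. □

**Proof of Theorem 3.1.** The problem is in $\exists\mathbb R$, since all the conditions are polynomial in $\pi$ and the entries of $G(\pi)^{-1}$.

For hardness, apply Lemma A.7 and take $r=M^{\lceil2/\varepsilon\rceil}$, so that $n^\varepsilon\ge M^2$. Treat $\lfloor r\tilde\pi_i\rfloor$ units in cell $i$. The sample Gram matrix satisfies $|\hat G-G(\tilde\pi)|_\infty\le C/r$.

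If the instance is solvable, some $\pi\in\mathcal V$ has

$$|\hat G-G(\pi)|_\infty\le CM/n+C2^{-\nu}\le n^{-1+\varepsilon}$$

for large $\nu$, because $n$ is polynomial in $\nu$. If it is unsolvable, every $\pi\in\mathcal V$ has

$$|\hat G-G(\pi)|_\infty\ge\eta_0/M-C/r>M^{-2}\ge n^{-\varepsilon}.$$

So $\hat\Pi$ is nonempty exactly when the instance is solvable. □

### A.4. Tests

**Proof of Proposition 3.3.** Put $c=a+b$ and $F=F(\pi)$. Then $a=(1-\pi)c+F$ and $b=\pi c-F$. Since $\|F\|_\infty\le\sqrt M\|F\|\le\eta^2/2$, regularity gives

$$2\eta\le|a_i|+|b_i|\le|c_i|+\eta^2.$$

Hence $|c_i|\ge\eta$. The implicit design $\pi^\circ=b/c=\pi-F/c$ therefore lies in $[\eta/2,1-\eta/2]^M$.

Let $\mathcal D$ be the closed ball in $L$ with center $c$ and radius $\eta^2/(4\sqrt M)$. On $\mathcal D$ we have $|u_i/c_i-1|\le\eta/4$, and so $\eta/3\le b_i/u_i<1$. Define

$$\Phi(u)=\langle b-1,u\rangle-\langle b^2,\log|u|\rangle,\qquad u\in\mathcal D.$$

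Its gradient is the projection on $L$ of $b-b^2/u-1$. Its Hessian is the form $f\mapsto\langle b^2/u^2,f^2\rangle$, which is at least $\eta^2\|f\|^2/9$.

At the center, $b-b^2/c=\pi^\circ a=\pi a-(1-\pi^\circ)F$. By (2.2), $\|\nabla\Phi(c)\|\le\|F\|$. Strong convexity then shows that the minimizer $u^*$ over $\mathcal D$ satisfies $\|u^*-c\|\le9\|F\|/\eta^2$. This is less than the radius, so $\nabla\Phi(u^*)=0$.

Set $\pi'=b/u^*\in(0,1)^M$ and $a'=u^*-b\in L$. Then $\pi'a'=(1-\pi')b=b-b^2/u^*$, and this vector minus one is orthogonal to $L$. By Lemma 2.1(i), $\tau$ is a causal contrast under $\pi'$. Finally,

$$\|\pi'-\pi\|\le\|\pi'(c-u^*)/c\|+\|F/c\|\le10\|F\|/\eta^3.\qquad\square$$

**Proof of Theorem 3.2.** We first record a Lipschitz bound, valid for any $L_1$ and $L_0$. Let $\pi,\pi'\in[\eta/2,1-\eta/2]^M$, with treated weights $a,a'$ for $\tau$. By (2.2), $\langle\pi'a',a'\rangle=\langle1,a'\rangle$, so $\|a'\|\le2/\eta$. Also

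$$\langle\pi(a-a'),a-a'\rangle=\langle(\pi'-\pi)a',a-a'\rangle.$$

These identities and their analogues for $b$ give

$$\|a-a'\|\le4\eta^{-2}\|\pi-\pi'\|_\infty,\qquad\|F(\pi)-F(\pi')\|\le10\eta^{-2}\|\pi-\pi'\|_\infty. \tag{A.2}$$

Let $\hat\pi$ be the vector of treated shares. By Hoeffding's inequality, $\Pr(\|\hat\pi-\pi^*\|_\infty>t)\le2Me^{-2rt^2}$.

*(i)* Reject when $\operatorname{dist}(\hat\pi,\mathcal V)>\eta/2$. The decision is correct whenever $\|\hat\pi-\pi^*\|_\infty\le\eta/3$, and Hoeffding's inequality gives the claim.

*(ii)* Put $\Delta=\eta^4/(36\sqrt M)$. Under the null, $F(\pi^*)=0$. Under the alternative, $\|F(\pi^*)\|\ge\Delta$, since otherwise Proposition 3.3 would give $\operatorname{dist}(\pi^*,\mathcal V)\le10\sqrt M\Delta/\eta^3<\eta$.

Reject when $\hat\pi\in[\eta/2,1-\eta/2]^M$ and $\|F(\hat\pi)\|^2>\Delta^2/4$. This requires only rational linear algebra. By (A.2), the decision is correct whenever $\|\hat\pi-\pi^*\|_\infty\le\eta^2\Delta/30$. That event has the required probability once $r\ge C(\eta,\alpha,\beta)M\log(2M)$.

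*(iii)* Given an instance, construct the population and the design $\tilde\pi$ of Lemma A.7, and set $r=M^\kappa$. Compute the weights $\tilde a$ under $\tilde\pi$. If some $\tilde a_i<\frac12$, answer "unsolvable."

This answer is correct for large $\nu$. A solvable instance has some $\pi\in\mathcal V$ within $C2^{-\nu}$ of $\tilde\pi$. By Lemma A.7(i), its weights are $a=1/\pi\ge1$, and (A.2) gives $\|\tilde a-a\|_\infty=O(\sqrt M2^{-\nu})=o(1)$.

Otherwise $\tilde\pi$ is $\eta$-regular. Simulate treatments from $\tilde\pi$, to accuracy $2^{-\nu}$ per unit, and run the test.

If the instance is unsolvable, then $\operatorname{dist}(\tilde\pi,\mathcal V)\ge\eta$, and the test rejects with probability at least $\beta-o(1)$.

If it is solvable, the design $\pi\in\mathcal V$ above is $\eta$-regular. Its distribution of treatments is within total variation distance $Cn2^{-\nu}=o(1)$ of the simulated one. So the test rejects with probability at most $\alpha+o(1)$.

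A constant number of independent repetitions distinguishes the two cases with probability at least $\frac23$. This decides an $\exists\mathbb R$-complete problem in randomized polynomial time. □
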